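\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}

\title{Feasible Regions of Distributional Unlearning:\\ An Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To forget a domain, one edits the data until their distribution is easy to tell
apart from an unwanted population and hard to tell apart from a retained one.
Pandey and Kulkarni determined which edited distributions meet both requirements,
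together with the removal-preservation Pareto frontier, for Gaussian shifts in
finite and infinite dimension, symmetric log-concave shifts, and Poisson and
binomial families. We give a short, self-contained proof of this
characterization through one quantity, the overlap $\int\min(\lambda p,q)$ of two
densities. The shift families reduce to the fact that two intervals overlap less
as they slide apart. The Poisson converse reduces to a lower bound on a likelihood
ratio and the tail bound $\mathbb P(\Poi(b)\ge m)\le b^m/m!$. The proof needs
neither Blackwell's theorem, Hellinger transforms, nor the Cameron--Martin
formula. It also covers all symmetric unimodal noise, and it corrects the original
statements for noise of bounded support and for the binomial family.
\end{abstract}

\section{Introduction and motivation}

A deletion request may concern a whole domain, such as a copyrighted corpus or a
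kind of harmful text. Allouah, Guerraoui and Koyejo \cite{AGK} model domains as
probability distributions and measure the success of an edit by
Kullback--Leibler divergences. Pandey and Kulkarni \cite{PK} measure it by the
whole curve of type I and type II testing errors. Their main result is an exact
description of the \emph{feasible region}, the set of edited distributions that
satisfy both a removal and a preservation constraint, for several families.

Each constraint is an inequality between two curves, and the proof in \cite{PK}
decides these inequalities with different tools for different families. The
Poisson case is the most demanding. It uses a formula for the endpoint slopes of
the curves, obtains a Markov kernel from Blackwell's theorem, and applies data
processing to Hellinger transforms of unbounded order. The final answers, however,
involve only balls and intervals. We show that \emph{they follow directly from
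the definition of a test.}

\subsection{Summary of our contributions}

\textbf{One proof for the feasible regions and Pareto frontiers:}
Theorem~\ref{thm:shift} covers shifted Gaussians, the white noise model, Gaussian
measures on Hilbert space and log-concave shifts
\cite[Propositions 3, 4, 10, Lemma 8, Appendix C.4]{PK}.
Theorem~\ref{thm:poisson} covers the Poisson family for all baseline parameters
\cite[Proposition 5, Remark 32]{PK}, and Theorem~\ref{thm:binomial} covers the
binomial family \cite[Lemma 34]{PK}. We assume only textbook measure theory and
probability, and no theorem on testing or on comparison of experiments. The
composition rules and finite-sample bounds of \cite{PK} are separate results and
are not treated here.

\textbf{Fewer ingredients:} The table shows what is replaced.
\begin{center}\small
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Step & Used in \cite{PK} & Used here, with Lemma~\ref{lem:overlap}\\
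\midrule
Log-concave shifts & Explicit curves from \cite{DRS}, via monotone likelihood
ratios and Neyman--Pearson & Overlap of two intervals\\ \addlinespace
Infinite dimension & White noise likelihood formula, Cameron--Martin theorem,
sufficiency of the likelihood ratio & Uncorrelated jointly Gaussian variables are
independent\\ \addlinespace
Poisson converse & Endpoint slope formula, Blackwell's theorem, Hellinger
transforms, data processing for $f$-divergences & The minimum likelihood ratio and
one tail bound\\
\bottomrule
\end{tabularx}
\end{center}
The finite-dimensional Gaussian case, taken alone, already has a short
Neyman--Pearson proof. The savings are in the other cases and in treating them
together.

\textbf{Exact statements:} Log-concavity is relaxed to unimodality. A few cases of
the original statements are false as written. We prove the correct versions and
give counterexamples in Remarks~\ref{rem:shift} and~\ref{rem:binomial}.

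\subsection{Comparison with previous work}

\textbf{Comparison of experiments.}
The overlap is an unnormalized minimum Bayes risk, and its duality with the error
curve (Lemma~\ref{lem:overlap}) is classical \cite{Bla,Tor}; see also \cite{DRS}
and \cite[Equation (8)]{PMK}. Slicing a unimodal density into level sets goes back
at least to Anderson \cite{And}. Wei, Bienstock and Polychroniadou \cite{WBP} use
the same overlap computation as our Lemma~\ref{lem:slide}, with balls, to prove
monotonicity of privacy profiles. Splitting Gaussian noise along the direction of
the shift is a standard sufficiency argument.

\textbf{Comparison with Pandey and Kulkarni \cite{PK}.}
The framework, the regions and the concluding geometry of two balls are theirs.
The sufficiency half of the Poisson comparison, by thinning and superposition, is
taken from \cite{PK} and \cite[Lemma 21]{PMK}. They trace their Poisson and
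binomial comparisons, and the role of the extreme likelihood ratios, to Torgersen
\cite[Chapter 10, Complements 15--17]{Tor}; we rely on their account of those
complements. Our main change is the Poisson converse in Lemma~\ref{lem:poisson}.
It applies the usual strong-converse inequality of hypothesis testing \cite{PW} to
a single large count. We have not seen this argument used for the Poisson
comparison before.

\section{Unlearning a distribution: tests and overlaps}

\begin{definition}[Trade-off function \cite{DRS}]
A \emph{test} is a measurable function $\vp$ with values in $[0,1]$. For
probability measures $P,Q$ on a common space, put
\[
T(P,Q)(x)=\inf\{\E_Q[1-\vp]:\ \vp\text{ a test},\ \E_P[\vp]\le x\},
\qquad 0\le x\le1 .
\]
\end{definition}

\begin{definition}[Feasible region \cite{PK}]
Fix a family $(P_\mu)$, an unwanted member $P_{\mu_1}$, a retained member
$P_{\nu_1}$, and two baseline trade-off functions $f_d,f_c$. The feasible region
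$\cR$ is the set of parameters $\mu$ for which, pointwise on $[0,1]$,
\[
T(P_\mu,P_{\mu_1})\le f_d\quad\text{(removal)},\qquad
T(P_\mu,P_{\nu_1})\ge f_c\quad\text{(preservation)}.
\]
\end{definition}

The \emph{Pareto frontier} records, for each preservation baseline, the strongest
removal baseline for which $\cR$ is nonempty.

\begin{definition}[Overlap]
If $P,Q$ have densities $p,q$ with respect to a common measure, put
\[
A_{P,Q}(\lambda)=\int\min(\lambda p,q)=1-\int(q-\lambda p)_+,\qquad\lambda\ge0 .
\]
\end{definition}

\textbf{Intuition:} A pair is hard to distinguish when its densities overlap
heavily. Lemma~\ref{lem:overlap} shows that $T$ and $A$ order pairs in the same
way. We work with $A$ because it involves no optimization.

\section{Results: feasible regions}

All proofs are in Appendices~\ref{app:basics} and~\ref{app:regions}.

\subsection{Feasible region of Gaussian and log-concave shifts}

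Let $P_\mu$ be the law of $\mu+W$, where $\mu$ ranges over a normed space
$V\ne\{0\}$, in one of four models.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item \emph{Shifted Gaussians.} $W\sim N(0,\Sigma)$ with $\Sigma\succ0$, and
$V=\R^d$ with $\|\mu\|^2=\mu^\top\Sigma^{-1}\mu$.
\item \emph{White noise.} $V=L^2[0,1]$, and $W=(W(h))_{h\in V}$ is the centered
Gaussian process with covariance $\langle h,h'\rangle$. The sample space is $\R^V$
with the product $\sigma$-field, and $\mu$ is identified with
$(\langle\mu,h\rangle)_{h\in V}$.
\item \emph{Hilbert space.} $W\sim N(0,K)$ on a real separable Hilbert space, where
the trace-class covariance $K$ has orthonormal eigenbasis $(e_j)$ and eigenvalues
$\kappa_j\ge0$. Here $V=\operatorname{Range}(K^{1/2})$ and
$\|\mu\|^2=\sum_{\kappa_j>0}\langle\mu,e_j\rangle^2/\kappa_j$.
\item \emph{Symmetric unimodal noise.} $V=\R$, and $W$ has an even density $g$ that
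is non-increasing on $[0,\infty)$.
\end{enumerate}
Model (d) includes every even log-concave density: if $0\le x\le y$, then $x$ is a
convex combination of $\pm y$, so $g(x)\ge g(y)$.

Let $X\sim N(0,1)$ in (a)--(c) and $X=W$ in (d). The baselines are
$f_\delta=T(X,\delta+X)$ for $\delta\ge0$, where random variables stand for their
laws. Let $w\in(0,\infty]$ be the length of the support of $X$, so that $w=\infty$
in all the Gaussian models.

\begin{theorem}[Shift families]\label{thm:shift}
In each of the models (a)--(d), take $f_d=f_\alpha$ and $f_c=f_\ve$ with
$\alpha,\ve\ge0$, and let $\Delta=\|\mu_1-\nu_1\|$. If $w=\infty$, then
\begin{equation}\label{eq:shift}
\cR=\{\mu\in V:\ \|\mu-\mu_1\|\ge\alpha,\ \|\mu-\nu_1\|\le\ve\}.
\end{equation}
This set is empty if and only if $\alpha>\Delta+\ve$. It is the whole ball
$\overline B(\nu_1,\ve)$ if and only if $\alpha\le(\Delta-\ve)_+$. Otherwise it is
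a nonempty proper part of that ball, the annular cap. The Pareto frontier is
$\{(\Delta+\ve,\ve):\ve\ge0\}$.

If $w<\infty$, then \eqref{eq:shift} holds with $\alpha$ replaced by
$\min(\alpha,w)$, and with the second constraint dropped when $\ve\ge w$. The
largest feasible $\alpha$ is $\Delta+\ve$ when $\Delta+\ve<w$. Otherwise every
$\alpha$ is feasible.
\end{theorem}

\begin{remark}[Boundary cases]\label{rem:shift}
The clause for $w<\infty$ is absent from \cite[Proposition 10]{PK}, and it is
needed. Let $X$ be uniform on $[-\frac12,\frac12]$, with $\Delta=1$, $\ve=0$ and
$\alpha=2$. Then $T(P_{\nu_1},P_{\mu_1})=0$, so $\nu_1$ is feasible although
$\alpha>\Delta+\ve$. There are two smaller differences. The positive part in
$(\Delta-\ve)_+$ matters when $\alpha=0$, and on the line the cap has two
components when $0<\alpha\le\ve-\Delta$.
\end{remark}

\subsection{Feasible region for the Poisson family}

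For $y,t>0$, let $h_-(y,t)$ be the smaller and $h_+(y,t)$ the larger of the two
numbers $y/t$ and $y+1-t$. An interval $[x,y]$ with $x>y$ is empty.

\begin{theorem}[Poisson family]\label{thm:poisson}
Let $P_\mu=\Poi(\mu)$ for $\mu>0$. Take $f_d=T(P_1,P_\alpha)$ and
$f_c=T(P_1,P_\ve)$ with $\alpha,\ve>0$, and put
\[
[L,U]=\begin{cases}
[\nu_1,\ h_-(\nu_1,\ve)],&\ve\le1,\\
[h_+(\nu_1,\ve),\ \nu_1],&\ve\ge1.
\end{cases}
\]
Then
\[
\cR=\begin{cases}
[L,\ \min\{U,h_-(\mu_1,\alpha)\}],&\alpha>1,\\
[L,\ U],&\alpha=1,\\
[\max\{L,h_+(\mu_1,\alpha)\},\ U],&\alpha<1.
\end{cases}
\]
A level $\alpha>1$ is feasible if and only if $\alpha\le h_-(\mu_1,L)$, and a level
$\alpha<1$ is feasible if and only if $\alpha\ge h_+(\mu_1,U)$. These bounds give
the Pareto frontier.
\end{theorem}

For $\alpha>1>\ve$ the region is
$[\nu_1,\min\{\mu_1/\alpha,\ \mu_1+1-\alpha,\ \nu_1/\ve,\ \nu_1+1-\ve\}]$, which is
\cite[Proposition 5]{PK}.

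\begin{remark}[Intuition]
Each constraint involves both a difference and a ratio of means. The count $0$
detects the difference, and very large counts detect the ratio.
\end{remark}

\subsection{Feasible region for the binomial family}

For $a,b\in(0,1)$, let $J(a,b)$ be the closed interval between $b/a$ and
$(1-b)/(1-a)$.

\begin{theorem}[Binomial family]\label{thm:binomial}
Fix $n\ge1$ and let $P_\mu=\Bin(n,\mu)$ for $0<\mu<1$. Take
$f_d=T(P_{1/2},P_\alpha)$ and $f_c=T(P_{1/2},P_\ve)$ with $\alpha,\ve\in(0,1)$. Then
\[
\cR=\{\mu\in(0,1):\ J(\mu,\mu_1)\supseteq J(\tfrac12,\alpha),\
J(\mu,\nu_1)\subseteq J(\tfrac12,\ve)\}.
\]
\end{theorem}

\begin{remark}[Ordering of the parameters]\label{rem:binomial}
When the compared pairs are ordered in the same way, these inclusions are the
inequalities of \cite[Lemma 34]{PK}. That lemma also requires the common ordering,
which is not necessary. Exchanging successes and failures gives
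$T(P_{1/2},P_{1/4})=T(P_{1/2},P_{3/4})$, so $\mu=\frac12$ is feasible for
$\nu_1=\frac12$, $\mu_1=\frac14$ and $\alpha=\frac34$.
\end{remark}

\section{Conclusion and future directions}

The feasible regions of \cite{PK} can be found without computing any trade-off
curve. Since the proofs solve the removal and preservation constraints separately,
the regions for several unwanted and retained populations follow by intersection.
A natural next case is multivariate noise without elliptical symmetry, where the
overlap depends on the direction of the shift as well as its length.

\appendix

\section{Appendix: basics of overlaps}\label{app:basics}

Write $T,A,p,q$ for the trade-off function, overlap and densities of a pair
$(P,Q)$, and $T',A',p',q'$ for those of a pair $(P',Q')$.

\begin{lemma}[Overlap criterion]\label{lem:overlap}
We have $T\le T'$ if and only if $A\le A'$. Moreover:
\begin{enumerate}[label=(\roman*),nosep]
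\item \emph{Swap.} $T\le T'$ if and only if $T(Q,P)\le T(Q',P')$.
\item \emph{Floor.} If $T\le T'$ and $q\ge\lambda p$ for some $\lambda\ge0$, then
$q'\ge\lambda p'$ almost everywhere.
\item \emph{Simulation.} If a randomized map sends $P$ to $P'$ and $Q$ to $Q'$, then
$T\le T'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $\lambda\E_P[\vp]+\E_Q[1-\vp]=\int(\lambda p\,\vp+q(1-\vp))$ has
minimum $A(\lambda)$, attained at $\vp=\mathbf 1\{q>\lambda p\}$. This proves the
first of the identities
\[
A(\lambda)=\inf_{0\le x\le1}\{T(x)+\lambda x\},\qquad
T(x)=\sup_{\lambda\ge0}\{A(\lambda)-\lambda x\},
\]
and the inequality $\ge$ in the second. The function $T$ is non-increasing, and it
is convex because tests can be averaged. So at $0<x<1$ it has a supporting line of
slope $-\lambda\le0$, and this $\lambda$ gives equality. At the endpoints,
$T(1)=0=A(0)$ and $T(0)=Q(p>0)=\lim_{\lambda\to\infty}A(\lambda)$. Both identities
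preserve order, which proves the criterion.

For (i), use $A_{Q,P}(\lambda)=\lambda A(1/\lambda)$ for $\lambda>0$. For (ii),
$\int\min(\lambda p',q')\ge A(\lambda)=\lambda=\int\lambda p'$. For (iii),
averaging a test for $(P',Q')$ over the randomized map gives a test for $(P,Q)$
with the same two errors.
\end{proof}

\section{Appendix: proofs of the feasible regions}\label{app:regions}

\subsection{Gaussian and log-concave shifts}

\begin{lemma}[Reduction to the line]\label{lem:line}
In each of the models (a)--(d), $T(P_\mu,P_{\mu'})=f_{\|\mu-\mu'\|}$.
\end{lemma}

\begin{proof}
In (d), translate by $-\mu$ and reflect if $\mu'<\mu$. In the Gaussian models write
$\mu'=\mu+\delta u$ with $\delta\ge0$ and $\|u\|=1$, and define
\[
\text{(a)}\ \ \ell(y)=u^\top\Sigma^{-1}y,\qquad
\text{(b)}\ \ \ell(y)=y(u),\qquad
\text{(c)}\ \ \ell(y)=\sum_{\kappa_j>0}
\frac{\langle u,e_j\rangle\langle y,e_j\rangle}{\kappa_j}.
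\]
In (c), $\ell$ is linear on the Borel subspace where the series converges, and we
set it to $0$ elsewhere. At $y=W$ the terms are independent centered normal
variables with variances summing to $1$, so the series converges almost surely and
in $L^2$.

In each case $\ell(u)=1$, and $\xi=\ell(W)$ is standard normal and jointly Gaussian
with $W$, with $\E[\xi W]=u$ coordinatewise. Every coordinate of $W^\circ=W-\xi u$
is therefore uncorrelated with $\xi$, so $W^\circ$ is independent of $\xi$. For
$t\in\{0,\delta\}$ we have
\[
\mu+tu+W=\mu+(t+\xi)u+W^\circ .
\]
Thus $y\mapsto\ell(y-\mu)$ sends $P_{\mu+tu}$ to $N(t,1)$, and the randomized map
$z\mapsto\mu+zu+W^\circ$ sends $N(t,1)$ back to $P_{\mu+tu}$. Apply
Lemma~\ref{lem:overlap}(iii) in both directions.
\end{proof}

\begin{lemma}[Sliding intervals]\label{lem:slide}
For $\delta,\eta\ge0$, we have $f_\delta\le f_\eta$ if and only if
$\min(\delta,w)\ge\min(\eta,w)$.
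\end{lemma}

\begin{proof}
Let $g$ be the density of $X$. For $t>0$ the set $I_t=\{g>t\}$ is a bounded,
possibly empty, interval centered at $0$. Its length $|I_t|$ increases to $w$ as
$t\downarrow0$. By Fubini's theorem, the overlap of $(X,\delta+X)$ at $\lambda>0$ is
\[
A_\delta(\lambda)=\int_\R\min\{\lambda g(x),g(x-\delta)\}\,dx
=\int_0^\infty\bigl|I_{t/\lambda}\cap(\delta+I_t)\bigr|\,dt .
\]
Intervals of radii $r,s$ with centers $\delta$ apart meet in length
$\min\{2r,2s,(r+s-\delta)_+\}$. Hence $A_\delta(\lambda)$ is non-increasing in
$\delta$ and vanishes for $\delta\ge w$. By Lemma~\ref{lem:overlap}, the stated
condition is sufficient. If it fails, then $\delta<\eta$ and $\delta<w$. In that
case $|I_t|>\delta$ for all small $t$, so
\[
A_\delta(1)=\int_0^\infty(|I_t|-\delta)_+\,dt
>\int_0^\infty(|I_t|-\eta)_+\,dt=A_\eta(1),
\]
and $f_\delta\le f_\eta$ fails too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
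By Lemmas~\ref{lem:line} and~\ref{lem:slide}, removal holds exactly when
$\|\mu-\mu_1\|\ge\min(\alpha,w)$, and preservation holds exactly when
$\|\mu-\nu_1\|\le\ve$ or $\ve\ge w$. This identifies $\cR$. On
$\overline B(\nu_1,\ve)$ the triangle inequality gives
\[
(\Delta-\ve)_+\le\|\mu-\mu_1\|\le\Delta+\ve .
\]
Write $\nu_1-\mu_1=\Delta u$ with $\|u\|=1$. The two bounds are attained at
$\nu_1-\min(\ve,\Delta)u$ and $\nu_1+\ve u$. Comparing them with $\min(\alpha,w)$
gives the remaining claims.
\end{proof}

\subsection{Poisson family}

\begin{lemma}[Poisson comparison]\label{lem:poisson}
For $a,b,c,d>0$, we have $T(\Poi(a),\Poi(b))\le T(\Poi(c),\Poi(d))$ if and only if
\[
\Bigl(0\le d-c\le b-a\ \text{ and }\ \frac dc\le\frac ba\Bigr)
\quad\text{or}\quad
\Bigl(0\le c-d\le a-b\ \text{ and }\ \frac cd\le\frac ab\Bigr).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:overlap}(i), it is enough to show that the first alternative is
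sufficient, and that it is necessary when $a\le b$.

\textbf{Sufficiency.} Put $s=(d-c)/(b-a)$, or $s=0$ if $a=b$, and put $r=c-sa$.
Then $0\le s\le1$, $c=sa+r$ and $d=sb+r$. Also $r\ge0$, since
$r=(bc-ad)/(b-a)$ when $a<b$. Given a count $N$, output a $\Bin(N,s)$ variable plus
an independent $\Poi(r)$ variable. If $N\sim\Poi(\theta)$, the output has
generating function $e^{r(z-1)}\E(1-s+sz)^N=e^{(s\theta+r)(z-1)}$, so it is
$\Poi(s\theta+r)$. Apply Lemma~\ref{lem:overlap}(iii).

\textbf{Necessity: the difference.} Let $\pi_\theta(k)=e^{-\theta}\theta^k/k!$ and
$\rho=b/a\ge1$. Since $\pi_b(k)/\pi_a(k)=e^{a-b}\rho^k\ge e^{a-b}$,
Lemma~\ref{lem:overlap}(ii) gives $e^{c-d}(d/c)^k\ge e^{a-b}$ for all $k\ge0$.
Taking $k=0$ gives $d-c\le b-a$, and letting $k\to\infty$ gives $d\ge c$.

\textbf{Necessity: the ratio.} We have $\pi_b(i)\le\rho^m\pi_a(i)$ for $i\le m$. So
the inequality $1-A'(\rho^m)\le1-A(\rho^m)$ gives, for all integers $k,m\ge0$,
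\begin{equation}\label{eq:tail}
\pi_d(k)-\rho^m\pi_c(k)
\le\sum_{i\ge0}\bigl(\pi_b(i)-\rho^m\pi_a(i)\bigr)_+
\le\sum_{i\ge0}\pi_b(m+i)\le\frac{b^m}{m!},
\end{equation}
where the last step uses $(m+i)!\ge m!\,i!$. Suppose that $d/c>\rho$, and fix an
integer $j\ge1$ with $(d/c)^j>\rho^{j+1}$. Take $k=jn$ and $m=(j+1)n$ in
\eqref{eq:tail}, divide by $\pi_d(k)$, and use $m!\ge k!\,n!$. This yields
\[
1\le e^{d-c}\Bigl(\frac{\rho^{j+1}}{(d/c)^j}\Bigr)^{n}
+\frac{e^d}{n!}\Bigl(\frac{b^{j+1}}{d^j}\Bigr)^{n}.
\]
Both terms tend to $0$ as $n\to\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Apply Lemma~\ref{lem:poisson} with $(a,b,c,d)=(1,\ve,\mu,\nu_1)$. For $\ve\le1$,
preservation reads $0\le\mu-\nu_1\le1-\ve$ and $\mu\le\nu_1/\ve$. For $\ve\ge1$, it
reads $0\le\nu_1-\mu\le\ve-1$ and $\mu\ge\nu_1/\ve$. In both cases this is
$\mu\in[L,U]$, and $0<L\le\nu_1\le U$.

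Now take $(a,b,c,d)=(\mu,\mu_1,1,\alpha)$. Removal always holds for $\alpha=1$. For
$\alpha>1$ it reads
\[
\alpha\mu\le\mu_1\quad\text{and}\quad\alpha+\mu\le\mu_1+1,
\]
that is, $\mu\le h_-(\mu_1,\alpha)$. Some $\mu\in[L,U]$ satisfies this exactly when
$L$ does, which by the symmetry of the display in $\alpha$ and $\mu$ means
$\alpha\le h_-(\mu_1,L)$. For $\alpha<1$ both inequalities are reversed, so removal
reads $\mu\ge h_+(\mu_1,\alpha)$. Some $\mu\in[L,U]$ satisfies this exactly when $U$
does, that is, when $\alpha\ge h_+(\mu_1,U)$.
\end{proof}

\subsection{Binomial family}

\begin{proof}[Proof of Theorem~\ref{thm:binomial}]
It suffices to show that $T(P_a,P_b)\le T(P_c,P_d)$ if and only if
$J(c,d)\subseteq J(a,b)$.

\textbf{Necessity.} The likelihood ratio of $P_b$ to $P_a$ at $k$ is
$(b/a)^k((1-b)/(1-a))^{n-k}$. Its minimum and maximum are the $n$th powers of the
endpoints of $J(a,b)$. By Lemma~\ref{lem:overlap}(ii), the minimum cannot decrease
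on passing from $(a,b)$ to $(c,d)$. By (i) and (ii), the maximum cannot increase.

\textbf{Sufficiency.} The bijection $k\mapsto n-k$ replaces $(a,b)$ by $(1-a,1-b)$
and changes neither $T$ nor $J$. So we may assume $a\le b$ and $c\le d$. If $a=b$,
the inclusion forces $c=d$, and both trade-off functions equal $1-x$. Otherwise let
$\psi$ be the affine map with $\psi(a)=c$ and $\psi(b)=d$. It is non-decreasing,
and the inclusion gives
\[
\psi(0)=\frac{bc-ad}{b-a}\ge0,\qquad
1-\psi(1)=\frac{(1-a)(1-d)-(1-b)(1-c)}{b-a}\ge0 .
\]
Given a count $N$, output the sum of independent $\Bin(N,\psi(1))$ and
$\Bin(n-N,\psi(0))$ variables. If $N\sim P_\theta$, each of the $n$ trials
independently yields a success with probability
$\theta\psi(1)+(1-\theta)\psi(0)=\psi(\theta)$, so the output has law
$P_{\psi(\theta)}$. Apply Lemma~\ref{lem:overlap}(iii).
\end{proof}

\end{document}
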